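# A Short Solution of Log-Quadratically Penalized Quadratic Minimization by Completing the Square

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Log-quadratically penalized quadratic minimization (LQPQM) is the non-convex problem behind iterative projection with adjustment (IPA), an update rule for independent vector analysis. Scheibler expressed its global minimizer through the largest root of a rational function, by locating the stationary points and ranking them. We give a short proof that examines no stationary points. Completing one square splits the objective into two terms with evident minimizers, and the root is what makes them share one. The same identity covers the zero-offset case, which previously had its own proof. It also shows that the published statement needs one more hypothesis. We give the exact condition under which the largest-root formula holds, a counterexample without it, and all the minimizers in the remaining case.

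***Index Terms*—** blind source separation, independent vector analysis, non-convex optimization, secular equation

## I. Introduction

Independent vector analysis (IVA) recovers statistically independent sources from several parallel mixtures, such as the frequency bands of a microphone array recording [1], [2]. A standard algorithm is AuxIVA [3], which repeatedly decreases a surrogate of the negative log-likelihood. The surrogate may be minimized over one demixing filter at a time [3], or over a rank-1 modification of the demixing matrix [4]. Scheibler's *iterative projection with adjustment* (IPA) does both at once [5]. Each IPA step requires solving the following problem.

**Problem 1** (LQPQM [5]). *Given Hermitian $d\times d$ matrices $A\succ0$ and $C\succeq0$, vectors $\alpha,\beta\in\mathbb C^d$, and a real number $z\ge0$, solve*

$$
\min_{q\in\mathbb C^d}\ (q-\alpha)^{\mathsf H}A(q-\alpha)-\log\big((q-\beta)^{\mathsf H}C(q-\beta)+z\big). \tag{P1}
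$$

The main theorem of [5], numbered Theorem 3 there, gives the global minimizer in terms of the largest root of a rational function $f$. The only proof of it known to us is the original one. That proof first shows that a minimum exists. Four lemmas then express the objective at a stationary point as a function of a root, count the roots between the poles of $f$, compare roots within one interval, and compare roots across poles [5, Apps. C and D]. The case $\alpha=\beta$ is a separate theorem.

Related problems are usually solved with a certificate: a stationary point is globally optimal if the associated Lagrangian is convex. This goes back to the trust-region subproblem [6], [7], from which we also borrow the term *hard case* and the idea of adding an extreme eigenvector in that case. Necessary and sufficient conditions of this kind are known for quadratics regularized by a power of the norm [8]. They have been extended by means of strong duality [9] and convex relaxation [10]. Closest to our setting, Gao and Wu apply canonical duality to quadratic-log objectives [11, Sec. 5]. Zălinescu proves the certificate for any quadratic plus a convex function of quadratics [12, Prop. 2]. His proposition takes a suitable stationary point and multiplier as given, and asserts uniqueness when the Lagrangian is strictly convex.

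In this work, we solve LQPQM with a single identity, equation (9) below. It rests on the same tangent-line inequality as these certificates, and we do not claim that idea. What we add is a direct argument in which existence, optimality, and the whole set of minimizers are read off together, in all cases. It needs no optimality conditions, conjugate function, or dual problem, and it takes no derivative. Apart from diagonalizing a Hermitian matrix, it uses only the intermediate value theorem and $\log s\le s-1$.

The statement in [5] also needs a correction, because its formula can fail when the offset is orthogonal to the leading eigenspace. We prove that statement on every instance where it is true, and we solve all the other instances as well.

Section II recalls the setting, and Section III rederives the reduction of IPA to LQPQM. Section IV states the main theorem, whose entire proof is Section IV-A. Section V gives the counterexample and Section VI concludes. The Appendix recovers the ranking of the stationary points, although our proof does not need it.

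## II. Background

For one mixture of $M$ sources, the AuxIVA surrogate is

$$
\ell_2(W)=\sum_{m=1}^M w_m^{\mathsf H}V_mw_m-2\log|\det W|, \tag{1}
$$

where $w_m^{\mathsf H}$ is row $m$ of the demixing matrix $W$, and the weighted covariance matrices $V_m$ are Hermitian positive definite [3].

We write $X^\top$, $X^*$, $X^{\mathsf H}$, and $X^+$ for the transpose, conjugate, conjugate transpose, and pseudo-inverse of $X$. The $e_m$ are the canonical basis vectors, the norm is Euclidean, and $-\log0=+\infty$.

We have $\log s\le s-1$, with equality only at $s=1$. Taking $s=t/\mu$ shows that, for every $\mu>0$,

$$
t\mapsto \frac t\mu-\log t\quad\text{has the unique minimizer } t=\mu \text{ on } [0,+\infty). \tag{2}
$$

## III. Iterative Projection with Adjustment

Fix a source index $k$, and absorb the current demixing matrix into the $V_m$. IPA minimizes (1) over the matrices $T(u,q)$ whose row $k$ is $u^{\mathsf H}$ and whose row $m\ne k$ is $(e_m+q_me_k)^{\mathsf H}$. Let $E$ be the matrix with columns $e_m$, $m\neq k$, and put

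$$
\tilde q=e_k-Eq^*,\qquad \rho(q)=\tilde q^{\mathsf H}V_k^{-1}\tilde q>0,\qquad \tilde V=(V_k^{-1})^*.
$$

The next result is [5, Theorem 1]. We prove it to make the derivation of IPA complete. Section IV does not depend on it.

**Theorem 1.** *The minimizers of $\ell_2(T(u,q))$ are obtained in two steps.*

1. *For fixed $q$, the optimal vectors $u$ are $e^{j\theta}V_k^{-1}\tilde q/\sqrt{\rho(q)}$, with $\theta\in\mathbb R$.*
2. *The optimal vectors $q$ are the solutions of (P1) with $\alpha=-A^{-1}b$ and $\beta=C^{-1}g$, where*

$$
A=\operatorname{diag}(e_k^\top V_me_k)_{m\ne k},\qquad b=(e_k^\top V_me_m)_{m\ne k},
$$

$$
C=E^\top\tilde VE,\qquad g=E^\top\tilde Ve_k,\qquad z=e_k^\top\tilde Ve_k-g^{\mathsf H}C^{-1}g.
$$

*Proof.* Subtract $u_m^*$ times row $m$ from row $k$, for each $m\ne k$. Row $k$ becomes $(u^{\mathsf H}\tilde q)e_k^\top$, so $\det T=u^{\mathsf H}\tilde q$. With $s=u^{\mathsf H}V_ku$, the Cauchy–Schwarz inequality and (2) give

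$$
s-\log|u^{\mathsf H}\tilde q|^2\ \ge\ s-\log s-\log\rho(q)\ \ge\ 1-\log\rho(q). \tag{3}
$$

Both are equalities exactly when $u$ is parallel to $V_k^{-1}\tilde q$ and $s=1$. This proves the first part.

Up to a constant, the remaining cost is $q^{\mathsf H}Aq+2\operatorname{Re}(q^{\mathsf H}b)-\log\rho(q)$. Since $\rho(q)$ is real, it equals its conjugate $(e_k-Eq)^{\mathsf H}\tilde V(e_k-Eq)$. Completing the square in both quadratics gives (P1), with $z=\rho(\beta)>0$. $\square$

## IV. Log-Quadratically Penalized Quadratic Minimization

Informally, we move a multiple of the quadratic inside the logarithm from one term of the objective to the other. The first term is still a convex quadratic, and the second becomes smallest along a level set. We choose the multiple so that this level set passes through a minimizer of the first term.

As in [5], we first normalize the problem. Factor $A=G^{\mathsf H}G$ and set

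$$
y=G(q-\alpha),\qquad U=G^{-\mathsf H}CG^{-1},\qquad v=G(\alpha-\beta). \tag{4}
$$

This invertible change of variable turns (P1) into the following form.

**Problem 2** (Normalized LQPQM). *Given a Hermitian matrix $U\succeq0$, a vector $v\in\mathbb C^d$, and $z\ge0$, minimize over $y\in\mathbb C^d$*

$$
J(y)=\|y\|^2-\log p(y),\qquad p(y)=(y+v)^{\mathsf H}U(y+v)+z. \tag{P2}
$$

We assume that $U$ and $z$ are not both zero, since otherwise $J\equiv+\infty$. Write $U=\Sigma\operatorname{diag}(\varphi_1,\dots,\varphi_d)\Sigma^{\mathsf H}$, with $\Sigma$ unitary and $\varphi_1\le\dots\le\varphi_d$. Let $\tilde v=\Sigma^{\mathsf H}v$ and $\mathcal S=\{m:\varphi_m\tilde v_m\ne0\}$, and define

$$
f(\lambda)=\sum_{m\in\mathcal S}\varphi_m|\tilde v_m|^2\left(\frac{\lambda}{\lambda-\varphi_m}\right)^2-\lambda+z. \tag{5}
$$

When $\mathcal S$ is not empty, let $\varphi_{\max}=\max_{m\in\mathcal S}\varphi_m$.

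**Theorem 2** (Solution of LQPQM). *The function $f$ has a largest real root $\lambda^\star$, and the following hold.*

1. *(Root) If $\mathcal S=\emptyset$, then $\lambda^\star=z$. Otherwise, $f$ is strictly decreasing on $(\varphi_{\max},+\infty)$, and $\lambda^\star$ is its only root in $(\max(\varphi_{\max},z),+\infty)$.*

2. *(General case) If $\lambda^\star>\varphi_d$, then (P2) has the unique global minimizer*

$$
y^\star=(\lambda^\star I-U)^{-1}Uv. \tag{6}
$$

3. *(Hard case) If $\lambda^\star\le\varphi_d$, then global minimizers exist, and they are exactly the vectors*

$$
(\varphi_dI-U)^+Uv+w,\qquad Uw=\varphi_dw,\qquad \|w\|^2=-\frac{f(\varphi_d)}{\varphi_d}. \tag{7}
$$

### A. Proof of Theorem 2

After the unitary change of variable $y\mapsto\Sigma^{\mathsf H}y$, we may assume that $U$ is diagonal and $v=\tilde v$.

*The root.* If $\mathcal S=\emptyset$, then $f(\lambda)=z-\lambda$. Otherwise, each ratio $\lambda/(\lambda-\varphi_m)=1+\varphi_m/(\lambda-\varphi_m)$ in (5) is positive and decreasing on $(\varphi_{\max},+\infty)$. Hence $f$ decreases strictly and continuously from $+\infty$ to $-\infty$ on this half-line. Its one root $\lambda^\star$ there is its largest root, and $\lambda^\star>z$ because the sum in (5) is positive. This proves part 1.

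*The square.* Let $\mu=\max(\lambda^\star,\varphi_d)>0$. By part 1, $f(\mu)\le0$, and $\mu>\varphi_m$ for $m\in\mathcal S$. Let $c=(\mu I-U)^+Uv$, that is,

$$
c_m=\frac{\varphi_mv_m}{\mu-\varphi_m}\ \ \text{for } m\in\mathcal S,\qquad c_m=0\ \ \text{otherwise}. \tag{8}
$$

For every $m$ we have $(\mu-\varphi_m)c_m=\varphi_mv_m$. Thus $\mu|y_m|^2-\varphi_m|y_m+v_m|^2$ and $(\mu-\varphi_m)|y_m-c_m|^2$ differ by a constant. Summing over $m$ and dividing by $\mu$ gives

$$
\boxed{\,J(y)=\sum_{m=1}^d\Big(1-\frac{\varphi_m}{\mu}\Big)|y_m-c_m|^2+\Big[\frac{p(y)}{\mu}-\log p(y)\Big]+\text{constant}.\,} \tag{9}
$$

*The minimizers.* The sum in (9) is non-negative, and it vanishes exactly when $y=c+w$ with $Uw=\mu w$. By (2), the bracket is at least $1-\log\mu$, with equality exactly when $p(y)=\mu$. So the global minimizers are the points meeting both conditions, provided that there is at least one.

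A vector $w$ with $Uw=\mu w$ is supported on the indices with $\varphi_m=\mu$. These lie outside $\mathcal S$, so $c_m=v_m=0$ there. On $\mathcal S$, we have $c_m+v_m=\mu v_m/(\mu-\varphi_m)$. Therefore

$$
p(c+w)=\mu+f(\mu)+\mu\|w\|^2, \tag{10}
$$

and the second condition becomes $\|w\|^2=-f(\mu)/\mu$.

If $\lambda^\star>\varphi_d$, then $f(\mu)=0$, and the one solution $w=0$ gives (6). Otherwise, $\mu=\varphi_d$ is an eigenvalue and $f(\mu)\le0$, so solutions exist and give (7). $\square$

### B. Relation to the Original Statements

Theorem 3 of [5] asserts part 1 and formula (6) for every $v\ne0$. If $Uv$ is not orthogonal to the leading eigenspace of $U$, then $\varphi_{\max}=\varphi_d$, and our condition $\lambda^\star>\varphi_d$ follows from part 1. More generally, the condition excludes no instance on which (6) is correct.

- If $\lambda^\star=\varphi_d$, the inverse in (6) does not exist. By part 3, replacing it with the pseudo-inverse gives the unique minimizer.
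- If $\lambda^\star<\varphi_d$, then $Uv$ is orthogonal to the leading eigenspace, and so is the vector (6) whenever it is defined. But $f(\varphi_d)<0$, so every minimizer (7) has a non-zero component in that eigenspace. Hence (6) is not a minimizer.

The argument in [5] loses the points (7) when it inverts $\lambda I-U$ in the stationarity equation.

Theorem 2 of [5] is the case $v=0$, where $f(\lambda)=z-\lambda$. If $z\ge\varphi_d$, our theorem gives the unique minimizer $0$. If $z<\varphi_d$, it gives the leading eigenvectors of squared norm $1-z/\varphi_d$.

### C. Root Finding

When $\mathcal S\neq\emptyset$, the Newton–Raphson method finds $\lambda^\star$ from an explicit starting point. Choose $m\in\mathcal S$ with $\varphi_m=\varphi_{\max}$, and let

$$
\lambda_0=\varphi_{\max}(1+|\tilde v_m|),\qquad \lambda_{n+1}=\lambda_n-\frac{f(\lambda_n)}{f'(\lambda_n)}. \tag{11}
$$

At $\lambda_0$, term $m$ of the sum in (5) equals $\lambda_0^2/\varphi_{\max}>\lambda_0$. Thus $f(\lambda_0)>0$ and $\lambda_0\in(\varphi_{\max},\lambda^\star)$.

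The ratios in (5) are positive and convex on $(\varphi_{\max},+\infty)$, so $f$ is convex there. Its tangents have negative slope and lie below its graph, which gives $\lambda_n\le\lambda_{n+1}\le\lambda^\star$. The limit is a fixed point of (11), and hence equals $\lambda^\star$. In exact arithmetic, convergence therefore requires neither the cubic initialization nor the bisection safeguard used in [5].

## V. Numerical Example

The following instance shows that the hard case occurs with $v\neq0$. Take

$$
U=\operatorname{diag}(1,4),\qquad v=(\tfrac12,0)^\top,\qquad z=1.
$$

Then $\mathcal S=\{1\}$ and

$$
f(\lambda)=\frac{\lambda^2}{4(\lambda-1)^2}-\lambda+1.
$$

Since $f(2)=0$, we have $\lambda^\star=2<4=\varphi_2$. Also, $f(4)=-23/9$. The table compares three choices of $y$.

| Choice | $y^\top$ | $p(y)$ | $J(y)$ |
|---|---|---|---|
| Formula (6) | $(1/2,\ 0)$ | $2$ | $1/4-\log2\approx-0.443$ |
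| A test point | $(1/2,\ 1)$ | $6$ | $5/4-\log6\approx-0.542$ |
| Minimizers (7) | $(1/6,\ e^{j\theta}\sqrt{23}/6)$ | $4$ | $2/3-\log4\approx-0.720$ |

The first two rows refute the unrestricted statement by direct evaluation, since $\log3>1$.

This instance arises from an IPA step. It is what Theorem 1 produces for $M=k=3$ and

$$
V_1=I-\tfrac12(e_1e_3^\top+e_3e_1^\top),\qquad V_2=I,\qquad V_3=\operatorname{diag}(1,\tfrac14,1).
$$

For a fixed $U\neq0$, however, the offsets $v$ for which (6) fails lie in a proper subspace. The formula of [5] is thus correct for generic data.

## VI. Conclusion

We solved LQPQM by writing its objective as a sum of two terms that can be minimized simultaneously. This one identity replaces the existence argument, the four lemmas on stationary points, and the separate zero-offset proof of [5]. It shows that the largest-root formula holds exactly when the root exceeds the largest eigenvalue of $U$. An implementation of IPA can cover the remaining instances by testing this inequality and using (7) when it fails.

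## Appendix: Ranking of the Stationary Points

The proof in [5] also shows that larger roots of $f$ give smaller objective values. We recover this fact from an exact formula. It is the analogue of an identity of Gander for quadratically constrained least squares [13]. See [14] for similar rankings in trust-region and norm-regularized problems.

A point $y$ with $p(y)>0$ is stationary for $J$ exactly when $U(y+v)=p(y)\,y$. Every positive root $\lambda$ of $f$ gives such a point, with $p(y)=\lambda$. Indeed, $y=(\lambda I-U)^+Uv$ satisfies $U(y+v)=\lambda y$, and the computation in (10) with $w=0$ gives $p(y)=\lambda+f(\lambda)$.

**Proposition 1.** *Let $y_1,y_2$ be stationary points of $J$. Put $\lambda_i=p(y_i)$ and $\delta=(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$. Then*

$$
J(y_1)-J(y_2)=\delta\,\|y_2-y_1\|^2+2(\operatorname{artanh}\delta-\delta). \tag{12}
$$

*In particular, $\lambda_1<\lambda_2$ implies $J(y_1)>J(y_2)$.*

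*Proof.* Let $h=y_2-y_1$. Factoring $p(y_2)-p(y_1)$ and using stationarity, we get

$$
\begin{aligned}
\lambda_2-\lambda_1&=\operatorname{Re}\,h^{\mathsf H}U(y_1+y_2+2v)=\operatorname{Re}\,h^{\mathsf H}(\lambda_1y_1+\lambda_2y_2)\\
&=\frac{\lambda_1+\lambda_2}{2}\big(\|y_2\|^2-\|y_1\|^2\big)+\frac{\lambda_2-\lambda_1}{2}\|h\|^2 .
\end{aligned}
$$

Hence $\|y_1\|^2-\|y_2\|^2=\delta\|h\|^2-2\delta$. Adding $\log(\lambda_2/\lambda_1)=2\operatorname{artanh}\delta$ gives (12). The last claim holds because $\operatorname{artanh}\delta>\delta$ for $0<\delta<1$. $\square$
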